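# Learning k-Term DNF with Fewer Examples: Smaller Exponents and a Low-Degree Barrier at Two Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

For fixed $k$, a $k$-term DNF formula on $d$ variables can be learned from $O(d)$ examples at constant accuracy. The classical polynomial-time learner is improper and uses order $d^k$ examples. We lower this exponent for every $k\ge2$. With noise-free labels, a deterministic polynomial-time online learner makes $O_k(d^{\alpha_k}\log^3 d)$ mistakes, where $\alpha_2=3/2$, $\alpha_3=9/4$, and $\alpha_k=(2k+1)/3$ for $k\ge4$. The same exponents hold for distribution-free PAC learning. We also prove a barrier to exponent one at two terms, in a restricted model. For a small absolute constant $c>0$, there is a distribution on which $d^{1+c}$ examples give no constant improvement in squared loss to any predictor of degree at most $d^c$ in the training labels. The proof constructs sign matrices whose monochromatic covers are polynomially smaller than the reciprocal of the fourth power of their box norm, which is impossible for partitions. Both results apply to learning product orders from comparability feedback when features may be irrelevant.

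**Keywords:** DNF, improper learning, mistake bounds, computational–statistical tradeoffs, comparability learning

## 1 Introduction

Formulas with a constant number of terms are the standard example of a class that is hard to learn properly and easy to learn improperly (Pitt and Valiant, 1988). The improper learner rewrites a $k$-term DNF as a $k$-CNF and deletes the clauses refuted by the data (Valiant, 1984). This raises the sample bound from $O(d)$ to $O(d^k)$. Textbooks present the example (Kearns and Vazirani, 1994; Shalev-Shwartz and Ben-David, 2014), and Shalev-Shwartz et al. (2012) note that it is not known whether the extra examples are needed.

Pan (2026) recently exhibited a subclass of two-term DNF for which they are not. A hidden vector declares each of $d$ features a benefit or a cost, and a label says whether two records are comparable in the resulting product order. Proper learning is hard, yet an efficient closure rule makes only $d-1$ mistakes. If a feature may also be *irrelevant*, the problem becomes equivalent to learning two-term DNF (Proposition 2.1). We ask how much of the optimal rate survives.

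**Main result.** Put

$$\alpha_2=\tfrac32,\qquad \alpha_3=\tfrac94,\qquad \alpha_k=\tfrac{2k+1}{3}\quad(k\ge4).$$

(i) *A smaller exponent for every $k$.* For fixed $k\ge2$ and noise-free labels, $k$-term DNF has a deterministic polynomial-time online learner making $O_k(d^{\alpha_k}\log^3d)$ mistakes (Theorem 4.2). It gives a distribution-free PAC learner with the same exponent (Corollary 4.3).

(ii) *A low-degree barrier at two terms.* There is a constant $c>0$ and, for large $d$, a distribution on targets and examples with the following property. Given at most $d^{1+c}$ examples, every predictor that is a polynomial of degree at most $d^c$ in the $\pm1$ training labels has squared loss at least $1-d^{-c}$ (Theorem 6.1). It may depend arbitrarily on the unlabelled data. The hard family can be chosen so that Gaussian elimination over $\mathbb F_2$ does not determine the test label either (Proposition 6.3).

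(iii) *Comparability with irrelevant features.* This class is efficiently learnable with $O(d^{3/2}\log^3d)$ mistakes, and with $O(ds\log^3d)$ mistakes when compared records differ in at most $s$ features (Corollary 4.4). The barrier in (ii) applies to it.

**Scope and motivation.** The upper bounds are unconditional and hold for arbitrary example sequences. The lower bound is also unconditional, but only for the stated class of predictors. It is evidence against efficient learning at a nearly linear rate. We do not prove hardness for all polynomial-time algorithms, and our constant $c$ is very small. The interest of (ii) is that it reaches two terms, where sparse examples are easy by (iii). A hard instance must therefore use examples of polynomial size.

### 1.1 Related work and contribution boundaries

To our knowledge, no polynomial-time learner for general $k$-term DNF from random examples was known with a sample exponent below $k$, for any fixed $k\ge2$. Winnow (Littlestone, 1988) improves the $d^k$ bound when the terms are short. Learners with membership queries (Blum and Rudich, 1995) use a stronger model. Under average-case assumptions, the exponent must grow with $k$ (Daniely and Shalev-Shwartz, 2016; Daniely and Vardi, 2021). Those results concern large $k$. Tradeoffs for other classes appear in Decatur et al. (2000) and Daniely et al. (2013).

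Our algorithm uses matrix exponential weights (Tsuda et al., 2005; Warmuth, 2007). Hazan et al. (2012) used them to obtain nearly linear bounds when an example reads one entry of a matrix. Rescaling coordinates by their frequencies follows the idea of Duchi et al. (2011). Handling heavy examples by elimination and light ones by a different learner also occurs in Diakonikolas et al. (2025). The new ingredients are a margin proportional to the number of active relevant vertices, and a splitting of the surviving clauses into a graph of small degree.

We use the low-degree framework of Hopkins and Steurer (2017), in the estimation form of Schramm and Wein (2022). Our examples read two hidden blocks, as in the block-local generators studied by Barak et al. (2018). Merging rectangles across a sparse exceptional set is inspired by the induced-matching constructions for shared channels of Birk et al. (1993) and Alon et al. (2012). Combining a parity with a nonlinear function is standard for local generators (Applebaum and Lovett, 2018). Our contribution here is Lemma 5.2 and its use to place a hard problem inside two terms.

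## 2 Preliminaries

### 2.1 The hitting form

A concept in $\mathcal H_{n,k}$ is given by sets $a_1,\dots,a_k\subseteq[n]$. An example is a set $x\subseteq[n]$. Its label is $\ell=+1$ if $x$ meets every $a_i$, and $\ell=-1$ otherwise. We assume $n\ge2$.

For a DNF on $d$ variables, let the ground set be the $2d$ literals, let $a_i$ be the $i$th term, and let $x$ be the set of false literals. Then $\ell=+1$ exactly when the formula is false. Conversely, every member of $\mathcal H_{n,k}$ is the negation of a monotone $k$-term DNF in the variables $\mathbf 1[i\notin x]$. It therefore suffices to study $\mathcal H_{n,k}$. Since $\log_2|\mathcal H_{n,k}|\le kn$, an inefficient learner needs only $O(kn)$ examples at constant accuracy.

### 2.2 Comparability with irrelevant features

Let $\sigma\in\{-1,0,1\}^d$, where $0$ marks an irrelevant feature. Two records with coordinatewise sign vector $\chi\in\{-1,0,1\}^d$ are *incomparable* if the products $\sigma_i\chi_i$ include both $1$ and $-1$. Call this class $\mathcal C_d^0$. The class of Pan (2026) is the case in which no $\sigma_i$ is zero.

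**Proposition 2.1 (Equivalence with two terms)** *Learning $\mathcal C_d^0$ reduces to learning $\mathcal H_{2d,2}$, and learning $\mathcal H_{n,2}$ reduces to learning $\mathcal C^0_{2n+1}$. Both reductions transform each example without using its label.*

**Proof** For the first reduction, use the ground set $[d]\times\{\pm1\}$ and put

$$x=\{(i,\chi_i):\chi_i\ne0\},\quad a_1=\{(i,\sigma_i):\sigma_i\neq0\},\quad a_2=\{(i,-\sigma_i):\sigma_i\ne0\}.$$

The records are incomparable exactly when $x$ meets both sets. For the second, put $\sigma=(\mathbf 1_{a_1},-\mathbf 1_{a_2},0)$ and compare the zero record with $(\mathbf 1_x,\mathbf 1_x,1)$. ∎

### 2.3 Standard tools

The Golden–Thompson inequality states that $\operatorname{tr}e^{Z+S}\le\operatorname{tr}(e^Ze^S)$ for real symmetric matrices. Hypercontractivity states that a polynomial $h$ of degree at most $D$ on the uniform cube satisfies $\|h\|_q\le(q-1)^{D/2}\|h\|_2$ for $q\ge2$ (O'Donnell, 2014, Theorem 9.21).

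The *box norm* of a real matrix $M$ is defined by

$$\|M\|_\square^4=\mathbb E\,M(\xi,g)M(\xi,g')M(\xi',g)M(\xi',g'),$$

with independent uniform rows $\xi,\xi'$ and columns $g,g'$. It is a normalised Schatten 4-norm. Hence it satisfies the triangle inequality and is multiplicative under tensor products.

## 3 Learning a hidden vertex set from graphs

We first solve an auxiliary online problem. Let $V$ be a vertex set with known integer *capacities* $q_u\ge1$, and put $Q=\sum_uq_u\geq 2$. A set $a\subseteq V$ is hidden. Each round presents a simple graph $H$ on $V$ with $\deg_H(u)\le q_u$ for all $u$. Let $F$ be the number of edges inside $a$. Let $A$ be one plus the number of non-isolated vertices in $a$. For a known integer $\kappa\ge1$, the label obeys the promise

$$\ell=-1\ \Rightarrow\ F=0,\qquad\qquad \ell=+1\ \Rightarrow\ A\le\kappa F.\tag{1}$$

**Theorem 3.1 (Graph learner)** *Under (1), a deterministic algorithm makes $O(\kappa^2Q\log^3Q)$ mistakes. It runs in time polynomial in $Q$ and $\kappa$ per round and changes its state only on mistakes.*

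### 3.1 The algorithm

Add a dummy vertex of capacity one to both $V$ and $a$, and include it in $Q$. Write $N=|V|\le Q$. In each round, let $U$ consist of the dummy and the non-isolated vertices, so that $A=|U\cap a|\ge1$. Let $I_U$ be the diagonal indicator matrix of $U$, and put

$$X=\operatorname{Adj}(H)-\kappa^{-1}I_U.$$

Since $\mathbf 1_a^{\top}X\mathbf 1_a=2F-A/\kappa$, the promise gives

$$\ell\,\mathbf 1_a^{\top}X\mathbf 1_a\ge A/\kappa.\tag{2}$$

The margin thus grows with $A$. This will pay for the norm of the target.

Set

$$J=\lfloor\log_2(N+1)\rfloor,\qquad p=N(J+1),\qquad \eta=4\kappa\lceil\ln(2p)+1\rceil.$$

The algorithm keeps a counter $c_u$ for each vertex, initially one. It also keeps a symmetric $p\times p$ matrix $Z$, initially zero, indexed by $V\times\{0,\dots,J\}$. A round proceeds as follows.

1. Put $j_u=\lfloor\log_2c_u\rfloor$. Let $E$ be the $p\times N$ matrix whose column $u$ is $2^{-j_u/2}e_{(u,j_u)}$, and put $Y=EXE^{\top}$.
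2. Approximate $\eta\operatorname{tr}(e^ZY)$ to additive error one, and predict the sign of the approximation. Break ties in a fixed way.
3. On a mistake, compute
$$\nu=\sum_{u\in U}q_u2^{-j_u},\qquad \omega=\min\Big\{1,\frac1{8\eta^2\nu}\Big\},\qquad S=\eta\omega\ell Y.$$
Add $S-S^2$ to $Z$, and add $\omega$ to $c_u$ for every $u\in U$.

The analysis will show that $j_u\le J$ always.

### 3.2 Analysis

Sums over rounds below run over the mistakes made so far. Put $P=EI_UE^{\top}$. This is diagonal, with entry $2^{-j_u}$ at $(u,j_u)$ for $u\in U$.

**Lemma 3.2 (Variance)** *Every update satisfies $S^2\preceq\frac14\omega P\preceq\frac14I$. Moreover, $\sum\omega P\preceq2I$.*

**Proof** Row $v$ of $X$ vanishes unless $v\in U$. In that case it has at most $q_v+1\le2q_v$ nonzero entries. They lie in columns indexed by $U$ and have absolute value at most one. By Cauchy–Schwarz, every vector $f$ satisfies

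$$f^{\top}XE^{\top}EXf=\sum_{v\in U}2^{-j_v}(Xf)_v^2\le2\nu\,f^{\top}I_Uf.$$

Hence $Y^2\preceq2\nu P$, and $S^2\preceq2\eta^2\omega^2\nu P\preceq\frac14\omega P$. Also $\omega P\preceq I$.

The index $(u,j)$ is used only while $2^j\le c_u<2^{j+1}$, and each use raises $c_u$ by $\omega\le1$. These uses have total weight at most $2^j+1\le2^{j+1}$. Multiplying by $2^{-j}$ proves the second claim. ∎

**Proof of Theorem 3.1** We show by induction on the mistakes that $T=\sum\omega\le N$. Suppose this holds before a mistake. Then $c_u\le N+1$, so all levels are at most $J$ and the round is well defined. After the update, $T\le N+1$.

We have $e^{s-s^2}\le1+s$ for $|s|\le\frac12$, and $\|S\|\le\frac12$ by Lemma 3.2. Golden–Thompson therefore gives

$$\operatorname{tr}e^{Z+S-S^2}\le\operatorname{tr}e^Z+\omega\,\eta\ell\operatorname{tr}(e^ZY)\le\operatorname{tr}e^Z+\omega.$$

The last step uses that the prediction was wrong. Summing over the mistakes, the current matrix satisfies $\operatorname{tr}e^Z\le p+T\le2p$. Thus $Z\preceq\ln(2p)I$. Lemma 3.2 gives $\sum S^2\preceq\frac12I$, so

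$$\sum S=Z+\sum S^2\preceq\frac{\eta}{4\kappa}I.\tag{3}$$

Define $\phi\in\mathbb R^p$ by $\phi_{(u,j)}=2^{j/2}$ if $u\in a$ and $2^j\le c_u$, using the current counters, and by $\phi_{(u,j)}=0$ otherwise. Counters never decrease, so $E^{\top}\phi=\mathbf 1_a$ in every round so far. Put $\Lambda=\sum\omega A$. Then

$$\|\phi\|^2\le2\sum_{u\in a}c_u=2|a|+2\Lambda.$$

Evaluating (3) at $\phi$ and applying (2) yields

$$\frac{\eta\Lambda}{\kappa}\le\frac{\eta}{4\kappa}\,(2|a|+2\Lambda).$$

Hence $\Lambda\le|a|$. Since $A\ge1$, we get $T\le\Lambda\le N$, which completes the induction.

There are consequently at most $N$ mistakes with $\omega=1$. Every other mistake has $\omega\nu=1/(8\eta^2)$. By the second part of Lemma 3.2,

$$\sum\omega\nu=\sum_{u,j}q_u\Big(\sum\omega P\Big)_{(u,j),(u,j)}\le2Q(J+1).$$

The total number of mistakes is at most $N+16\eta^2Q(J+1)=O(\kappa^2Q\log^3Q)$.

Finally, the counters are rational and the matrix entries lie in $\mathbb Q(\sqrt2)$. Their bit lengths are polynomial, because there are only polynomially many updates. The norm of $Z$ is at most the number of mistakes. A truncated Taylor series therefore performs step 2 in polynomial time. ∎

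## 4 Learning k-term DNF with fewer examples

The classical learner stores all tuples in $[n]^k$ that could belong to $a_1\times\cdots\times a_k$. It is wasteful when a mistake eliminates few tuples. In that case we turn those few tuples into a graph.

A *partial tuple* is an element of $[n]^I$, recorded together with its index set $I$, where $\varnothing\ne I\subsetneq[k]$. To *split* $w\in[n]^k$ along $I$ is to form the edge $\{w_I,w_{[k]\setminus I}\}$. Distinct tuples give distinct edges.

**Lemma 4.1 (Splitting)** *Let $R=n^{\alpha_k}$, and let $K\subseteq[n]^k$ have at most $n^k/R$ elements. In time $n^{O(k)}$, one can split each tuple of $K$ once so that every partial tuple with $i$ coordinates has degree at most $R/n^i$.*

**Proof** For $k=2$, every degree is at most $|K|\le\sqrt n=R/n$.

For $k=3$, we have $|K|\le n^{3/4}$. Repeatedly choose a partial tuple with two coordinates that has at least one and at most $n^{1/4}$ extensions among the remaining tuples. Split those extensions along its index set and remove them.

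Such a choice exists while any tuple remains. Otherwise, start from a remaining tuple and vary its first, second and third coordinates in turn. Each step has more than $n^{1/4}$ options, giving more than $n^{3/4}$ distinct tuples, a contradiction. Each two-coordinate vertex is chosen at most once, so its degree is at most $n^{1/4}=R/n^2$. A one-coordinate vertex has degree at most $|K|\le R/n$.

For $k\ge4$, put $t=n^k/R=n^{(k-1)/3}$. For a prefix $u$, let $\operatorname{ext}(u)$ count its extensions in $K$. Split $w$ along $[j]$, where $j\ge0$ is least with

$$\operatorname{ext}(w_{[j]})>R/n^{j+1}.$$

We have $j\ge1$ because $t\le R/n$, and $j\le k-1$ because $R<n^k$. By minimality, the prefix has degree at most

$$\operatorname{ext}(w_{[j]})\le\operatorname{ext}(w_{[j-1]})\le R/n^j.$$

The neighbours of a suffix with $k-j$ coordinates are distinct prefixes of length $j$, each with more than $R/n^{j+1}$ extensions. Their number is at most $tn^{j+1}/R$. This equals $R/n^{k-j}$, since $tn^{k+1}=R^2$. ∎

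**Theorem 4.2 (Mistake bound)** *Fix $k\ge2$. There is a deterministic online learner for $\mathcal H_{n,k}$ that runs in time $n^{O(k)}$ per example and makes $O_k(n^{\alpha_k}\log^3n)$ mistakes on every realizable sequence. The same bound holds for $k$-term DNF on $n$ variables.*

**Proof** Maintain a set $\mathcal S\subseteq[n]^k$, initially all tuples. Given $x$, put $K=\mathcal S\cap x^k$.

If $|K|>n^k/R$, predict $+1$, and on a mistake delete $K$ from $\mathcal S$. An example with label $-1$ contains no tuple of $\prod_ia_i$, so this product always remains in $\mathcal S$. Each such mistake deletes more than $n^k/R$ tuples, so there are at most $R$ of them.

Otherwise, split $K$ by Lemma 4.1 and pass the graph to the learner of Theorem 3.1. A partial tuple with $i$ coordinates has capacity $\lfloor R/n^i\rfloor$. Vertices of capacity zero are never used and are omitted. Each index set contributes at most $R$ to the total capacity, so $Q\le2^kR$.

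Let the hidden set consist of the vertices lying in $\prod_{i\in I}a_i$, for their respective index sets $I$. The edges inside it correspond exactly to

$$K\cap\prod_ia_i=\prod_i(x\cap a_i).$$

Thus $F=\prod_i|x\cap a_i|$, which vanishes when $\ell=-1$. If $\ell=+1$, every factor is at least one. For each $I$, the number of non-isolated hidden vertices indexed by $I$ is then at most $\prod_{i\in I}|x\cap a_i|\le F$. Hence $A\le(2^k-2)F+1\le2^kF$.

The promise (1) holds with $\kappa=2^k$, and Theorem 3.1 bounds the remaining mistakes. Section 2.1 transfers the bound to DNF. ∎

**Corollary 4.3 (PAC guarantee)** *For fixed $k\ge2$, $k$-term DNF on $d$ variables is improperly PAC-learnable in polynomial time, under every distribution and with noise-free labels, from*

$$O_k\Big(\frac{d^{\alpha_k}\log^3d+\log(1/\delta)}{\varepsilon}\Big)$$

*examples.*

**Proof** A polynomial-time learner with mistake bound $M$ yields a polynomial-time PAC learner using $O((M+\log(1/\delta))/\varepsilon)$ examples (Littlestone, 1989). ∎

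**Corollary 4.4 (Comparability)** *With noise-free labels, $\mathcal C_d^0$ is learnable in polynomial time with $O(d^{3/2}\log^3d)$ mistakes. If every pair differs in at most $s$ features, for a known $s\le d$, the bound is $O(ds\log^3d)$.*

**Proof** The first claim follows from Proposition 2.1. In the second case, that reduction gives $|x|\le s$. Skip elimination and use the graph of $K=x\times x$, with all capacities equal to $s$. The promise is verified as in Theorem 4.2, and $Q=O(ds)$. ∎

## 5 Small covers and small box norms

Suppose a sign matrix is *partitioned* into $r$ monochromatic rectangles. Its rank is at most $r$ and its squared normalised singular values sum to one, so $\|M\|_\square^4\ge1/r$. We show that this inequality fails for *covers*. The rectangles will overlap on a set too sparse to affect the box norm.

A *table* is a map $f=(f_1,f_2):\mathcal X\times\mathcal G\to\mathbb F_2^2$ on finite sets. It is *balanced* if every row and every column takes the four values equally often. We track three parameters.

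- $r(f)$ is the least number of monochromatic rectangles covering $\mathcal X\times\mathcal G$.
- $w(f)$ is the largest value of $\|\chi\circ f\|_\square^4$ over the three nontrivial characters $\chi$ of $\mathbb F_2^2$.
- $s(f)$ is the largest length of a random list of rows $\xi^1,\dots,\xi^s$ such that each $\xi^i$ is uniformly distributed, and the functions $f_2(\xi^i,\cdot)$ are always linearly independent over $\mathbb F_2$ modulo constants.

The third parameter is needed only for Proposition 6.3.

Given $f$ and an integer $N\ge100$, define a table $f^*$ as follows. A row is $(\alpha,(\xi_b)_{b\in\mathbb Z_N})\in\mathbb Z_N\times\mathcal X^N$. A column is $(\beta,(g_b)_{b\in\mathbb Z_N})\in\mathbb Z_N\times\mathcal G^N$. We call $\alpha,\beta$ the *pointers* and $(\alpha,\beta)$ their *cell*. Fix a bijection $\iota:\mathbb F_2^2\to\{0,1,2,3\}$, and put

$$f^*=\begin{cases}v,&\text{if }\beta-\alpha=\iota(v)\text{ for some }v\in\mathbb F_2^2,\\ f(\xi_\beta,g_\alpha),&\text{otherwise.}\end{cases}$$

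Cells of the first kind are *exceptional*, and the others are *ordinary*.

**Lemma 5.1 (Exchange of pointers)** *Let $f$ be balanced with $s(f)\ge1$. For all sufficiently large $N$, the table $f^*$ is balanced and*

$$r(f^*)\le0.6N^2r(f),\qquad w(f^*)\le\frac{1.1\,w(f)}{N^2},\qquad s(f^*)\ge\max\{N,\ N(N-4)(s(f)-1)\}.$$

**Proof** *Balance.* Fix a column. Each ordinary choice of $\alpha$ gives a uniform value when $\xi_\beta$ is averaged. The four exceptional choices give each value once. Rows are symmetric.

*Cover.* Fix a value $v$, and pair cells by the involution

$$(\alpha,\beta)\longmapsto(\alpha^*,\beta^*)=(\beta-\iota(v),\ \alpha+\iota(v)).$$

It fixes no ordinary cell. Both crossed cells, $(\alpha,\beta^*)$ and $(\alpha^*,\beta)$, are exceptional with value $v$.

Suppose both paired cells are ordinary. For each rectangle $\mathcal A\times\mathcal B$ of value $v$ in an optimal cover of $f$, take the following rows and columns:

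- the rows with pointer $\alpha$ and $\xi_\beta\in\mathcal A$, or with pointer $\alpha^*$ and $\xi_{\beta^*}\in\mathcal A$;
- the columns with pointer $\beta$ and $g_\alpha\in\mathcal B$, or with pointer $\beta^*$ and $g_{\alpha^*}\in\mathcal B$.

This is a single rectangle of value $v$. On the two ordinary cells, its value comes from $\mathcal A\times\mathcal B$. On the two crossed cells, it comes from the exceptional rule.

At most $3N$ ordinary cells have an exceptional partner, and we cover those separately. Each of the $4N$ exceptional cells is itself a monochromatic rectangle. Summing over $v$ gives

$$r(f^*)\le(N^2/2+3N)\,r(f)+4N\le0.6N^2r(f).$$

*Box norm.* Fix a nontrivial character $\chi$ and put $M=\chi\circ f$. By balance, all row and column means of $M$ vanish. Write $\chi\circ f^*=M_{\rm ord}+M_{\rm exc}$ according to the type of cell. Given pointers $\alpha,\alpha',\beta,\beta'$, the fourfold product for $M_{\rm ord}$ is either zero or

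$$M(\xi_\beta,g_\alpha)\,M(\xi_{\beta'},g'_\alpha)\,M(\xi'_\beta,g_{\alpha'})\,M(\xi'_{\beta'},g'_{\alpha'}).$$

If $\beta\ne\beta'$, then $\xi_\beta$ occurs in only one factor, so the expectation is zero. If $\alpha\ne\alpha'$, the same applies to $g_\alpha$. Therefore $\|M_{\rm ord}\|_\square^4\le w(f)/N^2$.

The matrix $M_{\rm exc}$ depends only on the pointers and is a signed sum of four $N\times N$ permutation matrices. Each has box norm $N^{-3/4}$. Hence

$$\|\chi\circ f^*\|_\square\le N^{-1/2}\big(w(f)^{1/4}+4N^{-1/4}\big).$$

Since $w(f)>0$, this gives the claimed bound for large $N$.

*Independence.* Write $s=s(f)$. For each $b\in\mathbb Z_N$, independently draw a list $\xi^{b,1},\dots,\xi^{b,s}$ as in the definition of $s(f)$. For each ordinary cell $(\alpha,\beta)$ and each $2\le i\le s$, form a row with pointer $\alpha$, entry $\xi^{\beta,i}$ in position $\beta$, and entry $\xi^{b,1}$ in every other position $b$. After a uniformly random permutation of these $N(N-4)(s-1)$ rows, each is uniformly distributed.

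Consider a nonempty sum of their second output bits, containing the row indexed by $(\alpha,\beta,i)$. Fix the column pointer $\beta$ and vary only $g_\alpha$. Rows with other pointers contribute constants. Among rows with pointer $\alpha$, the function $f_2(\xi^{\beta,i},\cdot)$ occurs exactly once, and all other summands come from other members of the same list. The sum is therefore nonconstant.

For the bound $s(f^*)\ge N$, use one row for each pointer, with entries $\xi^{b,1}$, and argue in the same way. ∎

**Lemma 5.2 (The base table)** *There is a balanced table $f$ such that, with $r=r(f)$,*

$$w(f)\le\frac1{16r}\qquad\text{and}\qquad s(f)\ge4r.$$

**Proof** Start from $f(\xi,g)=\xi+g$ on $\mathbb F_2^2\times\mathbb F_2^2$. It is balanced and has $s(f)\ge1$. Apply Lemma 5.1 repeatedly, choosing a sufficiently large $N$ each time. Each step multiplies $r(f)w(f)$ by at most $0.66$.

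After the first step, $s(f)\ge100$. Every later step thus has $s(f^*)\ge0.9N^2s(f)$, and multiplies $r(f)/s(f)$ by at most $2/3$. Finitely many steps suffice. ∎

## 6 A low-degree barrier at two terms

**Theorem 6.1 (Low-degree lower bound)** *There is an absolute constant $c>0$ such that, for every sufficiently large $n$, there are a distribution $\mathcal D$ on subsets of $[n]$ and a prior on $\mathcal H_{n,2}$ with the following property.*

*Draw a target from the prior and, independently, examples $x_0,\dots,x_m$ i.i.d. from $\mathcal D$, where $m\le n^{1+c}$. Let $\ell_0,\dots,\ell_m$ be their labels. Suppose that, for each fixed $(x_0,\dots,x_m)$, the real-valued predictor $h$ is a polynomial of degree at most $n^c$ in $\ell_1,\dots,\ell_m$. Then*

$$\mathbb E(h-\ell_0)^2\ge1-n^{-c}.$$

The constant predictor zero has loss one. By Section 2, the theorem also holds for monotone two-term DNF and, after decreasing $c$, for $\mathcal C_d^0$.

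### 6.1 The hard family

Fix the table of Lemma 5.2, an integer $L\ge2$, and any function $\Psi:\mathbb F_2^L\to\{\pm1\}$. For $\xi\in\mathcal X^L$ and $g\in\mathcal G^L$, define

$$z(\xi,g)=(-1)^{\sum_lf_1(\xi_l,g_l)}\ \Psi\big(f_2(\xi_1,g_1),\dots,f_2(\xi_L,g_L)\big).$$

Products of the base rectangles give a cover $\mathcal R$ of $z$ by $r^L$ monochromatic rectangles.

Expand $\Psi$ in characters. Its coefficients have $\ell_1$ norm at most $2^{L/2}$. Because of the parity factor, each resulting term is a tensor product of $L$ matrices $\chi\circ f$ with $\chi$ nontrivial. Thus every row of $z$ has mean zero, and

$$\|z\|_\square^4\le(4w(f))^L\le(4r)^{-L}.\tag{4}$$

Put $\Delta=(2r)^L$ and $B=\Delta^2$. There are $B$ blocks, with independent uniform *keys* $g^1,\dots,g^B\in\mathcal G^L$. An example chooses a uniform ordered pair of distinct blocks $b,b'$ and independent uniform rows $\xi,\xi'$. Its label is

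$$\ell=-z(\xi,g^b)\,z(\xi',g^{b'}).\tag{5}$$

To express this in $\mathcal H_{n_0,2}$, use the ground set $[B]\times\mathcal R$, of size $n_0=(4r^3)^L$. Encode the example as

$$x=\{(b,\rho):\xi\text{ is a row of }\rho\}\ \cup\ \{(b',\rho):\xi'\text{ is a row of }\rho\}.$$

Let $a_1$ contain $(b,\rho)$ when $g^b$ is a column of $\rho$ and $\rho$ has value $+1$. Define $a_2$ in the same way with value $-1$. Then $x$ meets $a_1$ exactly when one of the two values of $z$ in (5) is $+1$, and it meets $a_2$ exactly when one is $-1$. It meets both exactly when $\ell=+1$. The distribution of $x$ does not depend on the keys.

Take $m+1=\Delta B=2^Ln_0$ examples. Let $\Omega$ denote all their blocks and rows. Revealing $\Omega$ can only help the predictor.

### 6.2 Moments of the labels

For $S\subseteq\{0,\dots,m\}$, put

$$\mu_S=\mathbb E\Big[\prod_{i\in S}\ell_i\ \Big|\ \Omega\Big],\qquad W_t=\sum_{|S|=t}\mu_S^2.$$

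Let $D=\lfloor2^{L/2}\rfloor$ and $\theta=e^22^{-L}$.

**Lemma 6.2 (Moment bound)** *We have $W_1=0$ and $\mathbb EW_t\le t\theta^t$ for $2\le t\le2D$.*

**Proof** View the examples in $S$ as edges of a multigraph on the blocks, and condition on this multigraph. Keys at different blocks are independent, as are the rows attached to different edge ends. Therefore $\mathbb E\mu_S^2=\prod_b\gamma_{\deg(b)}$, where

$$\gamma_j=\mathbb E_{g,g'}\big(\mathbb E_\xi\,z(\xi,g)z(\xi,g')\big)^j.$$

Rows have mean zero, so $\gamma_1=0$. This proves $W_1=0$. Also $\gamma_0=1$, and $|\gamma_j|\le\gamma_2=\|z\|_\square^4$ for $j\ge2$.

Only multigraphs with no vertex of degree one contribute. With $t$ edges, such a graph touches $v$ blocks for some $2\le v\le t$. All $t$ edges fall inside a given set of $v$ blocks with probability at most $(v/B)^{2t}$. Hence

$$\mathbb EW_t\le\sum_{v=2}^t\binom{\Delta B}{t}\binom Bv\Big(\frac vB\Big)^{2t}\gamma_2^v\le\sum_{v=2}^t\Big(\frac{e\Delta v}{B}\Big)^{t-v}(e^2\Delta\gamma_2)^v.$$

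Here we used $\binom{\Delta B}{t}\le(e\Delta B/v)^t$ and $\binom Bv\le(eB/v)^v$.

By (4), $e^2\Delta\gamma_2\le\theta$. Since $v\le2D$ and $r\ge2$, we also have $e\Delta v/B\le2eD/\Delta\le\theta$. ∎

**Proof of Theorem 6.1** Put

$$\Gamma=\sum_{t=1}^{2D}D^{t/2}W_t^{1/2}.$$

Lemma 6.2 and Jensen's inequality give, for large $L$,

$$\mathbb E\Gamma\le\sum_{t\ge2}\sqrt t\,(D\theta)^{t/2}=O(2^{-L/2}).$$

Fix $\Omega$, and let $h$ have degree at most $D$ in the training labels. Norms and $\mathbb E_0$ will refer to independent uniform labels. Put $\mu^{(t)}=\sum_{|S|=t}\mu_S\prod_{i\in S}\ell_i$. Expanding $h^2$ in characters gives

$$\mathbb E[h^2\mid\Omega]=\|h\|_2^2+\sum_{t=1}^{2D}\mathbb E_0[h^2\mu^{(t)}].$$

By Hölder's inequality and hypercontractivity,

$$|\mathbb E_0[h^2\mu^{(t)}]|\le\|h\|_{2+2/D}^2\,\|\mu^{(t)}\|_{D+1}\le e^2\|h\|_2^2\,D^{t/2}W_t^{1/2}.$$

If $\Gamma\le1/15$, it follows that $\mathbb E[h^2\mid\Omega]\ge\frac12\|h\|_2^2$.

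The polynomial $h\ell_0$ has no constant term and has degree at most $D+1\le2D$. Cauchy–Schwarz therefore gives $|\mathbb E[h\ell_0\mid\Omega]|\le\Gamma\|h\|_2$. For $\Gamma\le1/15$, we obtain

$$\mathbb E[(h-\ell_0)^2\mid\Omega]\ge1-2\Gamma\|h\|_2+\tfrac12\|h\|_2^2\ge1-2\Gamma^2.$$

For larger $\Gamma$, the conditional loss is still nonnegative. In both cases it is at least $1-15\Gamma$. Averaging gives loss at least $1-O(2^{-L/2})$.

Given $n$, take the largest $L$ with $n_0\le n$ and leave the extra elements unused. With $c_0=1/\log_2(4r^3)$, we have $n_0=\Theta(n)$ and $2^L=\Theta(n^{c_0})$. We have allowed $\Theta(n^{1+c_0})$ examples and degree $\Theta(n^{c_0/2})$. A predictor using fewer examples is a special case. Taking $c=c_0/3$ proves the theorem. ∎

### 6.3 Linear algebra over $\mathbb F_2$

Low-degree bounds for noiseless problems do not exclude Gaussian elimination. Indeed, for constant $\Psi$, each label (5) is a linear equation over $\mathbb F_2$ in only $O(BL)$ unknown indicators of key coordinates. The freedom to choose $\Psi$ removes this attack.

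**Proposition 6.3 (No determining parity)** *Suppose $\Psi$ takes the value $-1$ an odd number of times. With probability at least $1-2^{1-L}$ over $\Omega$, there is no set $S\ni0$ for which $\prod_{i\in S}\ell_i$ has the same value for all choices of keys.*

**Proof** Write the row $z(\xi,\cdot)$ as an $\mathbb F_2$-valued function on $\mathcal G^L$. Work modulo the span of functions that ignore at least one of the $L$ coordinates. This quotient is the $L$th tensor power of $\mathbb F_2^{\mathcal G}/\{\text{constants}\}$.

The $\mathbb F_2$-polynomial of $\Psi$ contains the product of all its variables, because $\Psi$ has odd weight. Every other monomial, and every summand of the parity factor, vanishes in the quotient. The row therefore has image $\bigotimes_lf_2(\xi_l,\cdot)$.

Take independent lists from the definition of $s(f)$ in the $L$ coordinates. Their products give $s(f)^L$ rows, each uniformly distributed, whose images are linearly independent. A uniform row thus lies in a fixed subspace of dimension $q$ with probability at most $q/s(f)^L$.

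Suppose a set $S$ as in the statement exists. Vary only the key of the first block of the test example. This shows that the test row at that block lies in the span of the training rows there. Their expected number is at most $2\Delta$, and the test row is independent of them. The probability is at most $2\Delta/s(f)^L\le2^{1-L}$. ∎

Thus linearisation over $\mathbb F_2$ does not determine the test label, even with one unknown for every possible key of every block. This excludes one algebraic attack. It does not exclude all of them.

## 7 Conclusion and open problems

The classical exponent $k$ for learning $k$-term DNF can be lowered for every fixed $k\ge2$. Elimination handles examples that contain many surviving tuples, and a matrix learner handles the rest. For two terms this gives exponent $3/2$, while low-degree predictors cannot approach exponent one. Allowing irrelevant features in comparability learning is enough to meet this barrier, although pairs that differ in few features remain learnable at a nearly linear rate.

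The main open problem is the exact exponent for two terms. It would also be valuable to base a superlinear lower bound on a standard cryptographic assumption, and to decide whether $o(k)$ is an achievable exponent as $k$ grows. Finally, one can ask how large the polynomial separation between covers and box norms in Section 5 can be. A larger separation would improve the constant in Theorem 6.1.
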